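# Power-Law Optimal Trajectories and the Limits of Accelerated Dual Methods for the LQR Problem with Nonnegative Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how fast the infinite-horizon constrained linear quadratic regulator can be computed when the inputs must be nonnegative, so that the setpoint lies on the boundary of the input set. For every $p>1$ we construct a controllable finite-dimensional problem with positive definite weights whose optimal state decays exactly like $i^{-p}$, although all states near the initial one can be steered to the origin in finite time. For plants and initial states of this kind, $p=1$ is impossible. Every approximation that switches to a fixed stabilizing linear law after $T$ steps then has error at least of order $T^{1/2-p}$.

The examples also delimit the accelerated dual method of Stathopoulos, Korda and Jones. For $1<p<5/2$ there is no square-summable multiplier, and the state error after $k$ iterations has exact order $k^{-(2p-1)/4}$. For $p>5/2$ there is one, and the rates $O(1/k)$ for states and $O(1/k^2)$ for dual values hold. Neither exponent can be raised: for each admissible momentum parameter and each $\varepsilon>0$, one fixed problem with 30 states violates both $O(k^{-1-\varepsilon})$ and $O(k^{-2-2\varepsilon})$.

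**Index Terms:** Constrained LQR, operator splitting, lower bounds.

## I. Introduction

With positive definite weights, the linear quadratic regulator drives a stabilizable plant to the origin exponentially fast. The same holds for the *constrained LQR (CLQR)* problem when the origin is interior to the constraint sets. The constraints then become inactive after finitely many steps, and a finite quadratic program gives the exact solution [1], [2]. The authors of [3] use this fact to run *accelerated forward-backward splitting (AFBS)* [4], [5] on the infinite-dimensional dual with finite memory. They obtain the rates $O(1/k^2)$ for dual values and $O(1/k)$ for primal iterates, together with a bounded horizon. Their standing assumption places the origin in the interior of the state constraint set only, so it admits actuators that can push but not pull. We ask whether their rates can be improved under that assumption.

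Boundary setpoints have been studied before. The authors of [6] bracket the optimal cost between two finite-horizon problems, and [7] proves a turnpike property in measure. Slower than exponential behavior is known for hyperbolic partial differential equations [8] and for degenerate problems whose optimality system is not hyperbolic [9]. We know of no earlier example of power-law decay with a controllable finite-dimensional plant, positive definite weights and polyhedral constraints.

The closest algorithmic lower bounds are of two kinds. The bounds of order $1/k^2$ in [10] and $1/k$ in [11] hold for general first-order methods, but use a different problem for each $k$. On a fixed problem with a minimizer, AFBS achieves $o(1/k^2)$ [12], and the authors of [13] show that no universal rate can be attached to this remainder. Their objective is designed freely, by interpolation along an infinite orbit. A fixed CLQR problem offers only finitely many parameters, and they act identically at every stage. Neither kind of bound therefore excludes much faster convergence on each such problem.

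Our approach is to prescribe a self-similar trajectory and its multiplier, and then to find weights for which they are optimal. Several double integrators take turns braking, at geometrically increasing intervals. The pattern resembles Fuller's chattering [14], with switching times that spread out instead of accumulating. We use it to (i) realize every decay exponent $p>1$, (ii) bound from below the error of finite-horizon approximations, and (iii) show that the exponents in [3] cannot be raised even on single instances, and can fail when no square-summable multiplier exists.

Section II introduces the plants and their duals, and Section III constructs the examples. Section IV contains the main theorem and shows that the range $p>1$ is sharp for these plants. Section V treats other methods and interior setpoints, and Section VI gives a concrete instance. Appendices A–C contain the supporting proofs.

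## II. Problem statement and dualization

We consider

$$
\begin{array}{ll}\text{minimize}&\frac12\sum_{i=0}^\infty \big(x_i^\top Qx_i+u_i^\top Ru_i\big)\\ \text{subject to}&x_{i+1}=Ax_i+Bu_i,\quad x_0=x_{\rm init},\quad u_i\ge0 .\end{array}\tag{1}
$$

**Remark 1 (Assumptions).** Our instances satisfy Assumption 1 of [3], with $C_u=-I$, $c_u=0$ and no state constraints. The finite-memory and bounded-horizon arguments in [3] also use that the origin is interior to the input set, which fails in (1). We obtain finite memory directly below, and return to interior setpoints in Section V-B.

Sequences are written in bold. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $l^2$ norm, and $(\Delta\boldsymbol z)_i=z_{i+1}-z_i$. The part of $\boldsymbol z$ with $i\ge T$ is $\boldsymbol z_{\ge T}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that may depend on the instance and on the parameters of the algorithm, but not on $i$, $k$ or $T$.

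For each $j\in\mathbb Z_d$, our plant has an *integrator channel* $j$ and a *static channel* $j'$. Its outputs $y_i\in\mathbb R^{2d}$ obey

$$
y_{i,j}=2y_{i-1,j}-y_{i-2,j}+u_{i,j},\qquad y_{i,j'}=u_{i,j'} .\tag{2}
$$

The state is $x_i=(y_{i-3},y_{i-2},y_{i-1})\in\mathbb R^{6d}$. Since $u_i$ sets $y_i$ freely, the plant is controllable. The eigenvalues of $A$ are $0$ and $1$, so the weight rule of [3] selects the ordinary space $l^2$.

Let $G$ be the matrix with $u_i=Gx_{i+1}$. Given $W\succ0$, set

$$
Q=\tfrac13 I_3\otimes W-\sigma G^\top G,\qquad R=\sigma I,\tag{3}
$$

with $\sigma>0$ small enough that $Q\succ0$. The cost is finite exactly when $\boldsymbol y=(y_i)_{i\ge0}\in l^2$, and then the terms containing $\sigma$ telescope. Up to an additive constant, (1) becomes

$$
\text{minimize}\ \ \tfrac12\|\boldsymbol y\|_W^2:=\tfrac12\sum_{i\ge0}y_i^\top Wy_i\qquad\text{subject to}\ \ \boldsymbol u=\boldsymbol D\boldsymbol y+\boldsymbol b\ge0 .
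$$

Here $\boldsymbol D$ is the bounded operator given by (2). The sequence $\boldsymbol b$ carries the initial state and vanishes for $i\ge2$. Two trajectories from $x_{\rm init}$ satisfy $\|\boldsymbol x-\tilde{\boldsymbol x}\|^2=3\|\boldsymbol y-\tilde{\boldsymbol y}\|^2$.

We take multipliers nonnegative, which reverses the sign convention of [3]. For $\boldsymbol\lambda\in l^2$ the Lagrangian is minimized by

$$
\boldsymbol y(\boldsymbol\lambda)=W^{-1}\boldsymbol D^\star\boldsymbol\lambda,\qquad(\boldsymbol D^\star\boldsymbol\lambda)_{i,j}=(\Delta^2\boldsymbol\lambda)_{i,j},\qquad(\boldsymbol D^\star\boldsymbol\lambda)_{i,j'}=\lambda_{i,j'} .\tag{4}
$$

The dual problem is to minimize $h(\boldsymbol\lambda)=\frac12\|\boldsymbol y(\boldsymbol\lambda)\|_W^2+\langle\boldsymbol\lambda,\boldsymbol b\rangle$ over $\boldsymbol\lambda\ge0$. Its gradient is $\nabla h(\boldsymbol\lambda)=\boldsymbol D\boldsymbol y(\boldsymbol\lambda)+\boldsymbol b$.

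> **Algorithm 1 (AFBS [3]).** Choose $a>2$ and a Lipschitz constant $L$ of $\nabla h$. Set $\boldsymbol\lambda^0=\hat{\boldsymbol\lambda}^0=0$, and for $k\ge0$ let
> $$\boldsymbol\lambda^{k+1}=\max\{\hat{\boldsymbol\lambda}^k-\tfrac1L\nabla h(\hat{\boldsymbol\lambda}^k),0\},\qquad\hat{\boldsymbol\lambda}^{k+1}=\boldsymbol\lambda^{k+1}+\tfrac{k}{k+1+a}(\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k).$$
> The primal iterate $\boldsymbol x^k$ is the state sequence associated with $\boldsymbol y(\boldsymbol\lambda^k)$.

The *horizon* of $\boldsymbol\lambda$ is the least $T\ge1$ with $\boldsymbol\lambda_{\ge T}=0$. By (2) and (4), for every integer $T\ge 0$,

$$
\boldsymbol\lambda_{\ge T}=0\quad\Longrightarrow\quad\boldsymbol y(\boldsymbol\lambda)_{\ge T}=0\ \text{ and }\ \nabla h(\boldsymbol\lambda)_{\ge T+2}=0 .\tag{5}
$$

Hence $\boldsymbol\lambda^k_{\ge2k}=0$, and each iteration is a finite computation.

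For a feasible $\boldsymbol y^\infty\in l^2$ with input $\boldsymbol u^\infty$, expanding the square gives

$$
F(\boldsymbol\lambda):=h(\boldsymbol\lambda)+\tfrac12\|\boldsymbol y^\infty\|_W^2=\tfrac12\|\boldsymbol y(\boldsymbol\lambda)-\boldsymbol y^\infty\|_W^2+\langle\boldsymbol\lambda,\boldsymbol u^\infty\rangle .\tag{6}
$$

Thus $F(\boldsymbol\lambda)\ge0$ for $\boldsymbol\lambda\ge0$. If the infimum of these values is zero, weak duality shows that $\boldsymbol y^\infty$ is optimal, and $F$ is the error in the dual value.

## III. Construction of self-similar solutions

Fix $p>1$. Let $m\ge3$ be the least integer with $m(p-1)>2$, and put $d=m+2$. For an integer $q\ge2$ define $\theta=q^{-p}$, $r=\theta/q$ and

$$
\gamma_n=\sum_{s\ge0,\ s\equiv n}\frac{\theta^{s+1}-r^{s+1}}{\theta-r}.
$$

Congruences, and the indices of $\gamma_n,\varphi_n,s_n,\psi_n$, are taken modulo $d$. The following lemma is proved in Appendix A.

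**Lemma 1.** For every sufficiently large $q$ there is a polynomial

$$
\varphi(\xi)=\sum_{n=0}^{d-1}\varphi_n\xi^n=1+\varphi_1\xi+\varphi_2\xi^2+\varphi_m\xi^m
$$

and there are numbers $\psi_n\ge0$ with $\psi_0=\psi_1=\psi_{-1}=0$, such that:

(i) $\varphi_2<0<\varphi_m$ and $\varphi(q^{p-2})=\varphi(q^{p-1})=0$;

(ii) with $s_n=\sum_{\nu=0}^m\varphi_\nu\gamma_{\nu-n}$, the matrix $S=(s_{j-l}+\psi_{j-l})_{j,l\in\mathbb Z_d}$ is symmetric and positive definite.

Fix such a $q$. Define the integer *knots* $n_l=q^d(q^l-1)$ for $l\ge-d$, so that $n_0=0$. For $l>-d$, let $H_l$ be the piecewise linear hat function that equals $1$ at $n_l$ and vanishes outside $(n_{l-1},n_{l+1})$. The candidate trajectory is

$$
y^\infty_{i,j}=\frac{1}{q^d(\theta-r)}\sum_{l\ge0,\ l\equiv j}r^l\,(n_l-i)_+,\qquad y^\infty_{i,j'}=\sum_{l\ge0,\ l\equiv j}\theta^lH_l(i),\qquad i\ge-3 .\tag{7}
$$

Its values at $i=-3,-2,-1$ define $x_{\rm init}$. Its input is nonnegative. In integrator channel $j$, the input is nonzero only at the times $n_l+1$ with $l\equiv j$.

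The multiplier is assembled from pulses that fit between these times. For $l\ge1$ and $i\in\mathbb Z$ set

$$
f_l=\sum_{n=0}^m\varphi_n\theta^{l-1-n}H_{l-1-n},\qquad v_l(i)=\sum_{s>i}(s-i)f_l(s).
$$

**Lemma 2.** The pulse $v_l$ is nonnegative, vanishes outside $(n_{l-d},n_l)$, and satisfies $v_l(i-1)-2v_l(i)+v_l(i+1)=f_l(i)$.

*Proof.* The last identity follows from the definition. The function $f_l$ vanishes outside $(n_{l-d},n_l)$.

A hat with integer knots is a combination of unit hats centered at integers. Its discrete moments of orders zero and one therefore equal the corresponding integrals. By scaling,

$$
\sum_iH_l(i)=c_0q^l,\qquad\sum_i(i+q^d)H_l(i)=c_1q^{2l},
$$

with $c_0,c_1$ independent of $l$. The same two moments of $f_l$ are thus multiples of $\varphi(q^{p-1})$ and $\varphi(q^{p-2})$, and both vanish. Consequently we also have $v_l(i)=\sum_{s<i}(i-s)f_l(s)$. The two formulas for $v_l$ give the support.

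Whatever the sign of $\varphi_1$, there are integers $i_1\le i_2$ such that $f_l\le0$ at the integers of $[i_1,i_2]$ and $f_l\ge0$ at all other integers. The two formulas give $v_l(i)\ge0$ for $i\le i_1$ and for $i\ge i_2$. In between, $v_l$ is concave, so it is nonnegative there too. ∎

For $i\ge0$ define

$$
\lambda^\infty_{i,j}=\sum_{l\ge1,\ l\equiv j}v_l(i-1),\qquad\lambda^\infty_{i,j'}=\sum_{l\ge0}\psi_{j-l}\,\theta^lH_l(i).\tag{8}
$$

This sequence need not lie in $l^2$, but $\boldsymbol D^\star$ acts on it pointwise through (4). To choose the weight, introduce the $2d\times d$ matrices

$$
Y=\begin{bmatrix}(\gamma_{j-l-1})_{j,l}\\ I\end{bmatrix},\qquad Z=\begin{bmatrix}(\varphi_{j-l-1})_{j,l}\\(\psi_{j-l})_{j,l}\end{bmatrix}.
$$

They satisfy $Y^\top Z=S$. We use the multiple-secant formula from quasi-Newton methods [15]:

$$
W=ZS^{-1}Z^\top+I-Y(Y^\top Y)^{-1}Y^\top .\tag{9}
$$

Let $\mathcal P_p$ denote the instance defined by (2), (3), (7) and (9). For rational $p$, we take $q$ to be a suitable perfect power and $\sigma$ rational, so that all data are rational. For $p>2$ we have $d=5$, which gives 30 states and 10 inputs.

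**Lemma 3.** We have $W\succ0$ and

$$
W\boldsymbol y^\infty=\boldsymbol D^\star\boldsymbol\lambda^\infty,\qquad\boldsymbol\lambda^\infty\ge0,\qquad(\lambda_i^\infty)^\top u_i^\infty=0\quad(i\ge0).
$$

Moreover, $|y_i^\infty|\asymp(i+1)^{-p}$ and $|\lambda_i^\infty|\lesssim(i+1)^{2-p}$.

*Proof.* The matrix $W$ is the sum of $ZS^{-1}Z^\top\succeq0$ and an orthogonal projection. A vector in both kernels has the form $Yc$ with $Z^\top Yc=Sc=0$, so it is zero. Hence $W\succ0$. Formula (9) also gives $WY=Z$.

At $i=n_l$ with $l\ge0$, the vector $y_i^\infty$ is $\theta^l$ times column $l \bmod d$ of $Y$. By Lemma 2, $(\boldsymbol D^\star\boldsymbol\lambda^\infty)_i$ is $\theta^l$ times the same column of $Z$. So $W\boldsymbol y^\infty$ and $\boldsymbol D^\star\boldsymbol\lambda^\infty$ agree at the knots. Both are affine between consecutive knots, so they agree everywhere.

Nonnegativity follows from Lemmas 1 and 2. Every pulse in channel $j$ vanishes at all knots $n_l$ with $l\equiv j$, which gives complementarity in that channel. In a static channel, the product of input and multiplier is a sum of multiples of $\psi_{l-l'}H_lH_{l'}$. The first factor vanishes if $|l-l'|\le1$, and the product of the hats vanishes otherwise.

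The columns of $Y$ are nonnegative and nonzero, so $|y_i^\infty|\asymp\theta^l$ on $[n_l,n_{l+1}]$, where $i+1\asymp q^l$. Finally, $v_l\lesssim q^{2l}\theta^l$, and $i+q^d\asymp q^l$ on the support of $v_l$. ∎

The next lemma measures how large a multiplier must be to reproduce the trajectory up to time $T$.

**Lemma 4.** For every real $T\ge1$:

(i) there is a $\boldsymbol z^T$ of horizon $O(T)$ with $0\le\boldsymbol z^T\le\boldsymbol\lambda^\infty$ and $F(\boldsymbol z^T)\lesssim T^{1-2p}$;

(ii) uniformly over $\boldsymbol\lambda\in l^2$,

$$
\|\boldsymbol y(\boldsymbol\lambda)-\boldsymbol y^\infty\|+T^{-2}\|\boldsymbol\lambda_{\ge T}\|\gtrsim T^{1/2-p}.\tag{10}
$$

In particular, $\boldsymbol y^\infty$ is the unique optimal trajectory, and a dual optimizer in $l^2$ exists if and only if $p>5/2$.

*Proof.* (i) Let $l_T$ be the least index with $n_{l_T-d}\ge T$, and keep only the terms with $l\le l_T$ in (8). The resulting $\boldsymbol z^T$ is complementary to $\boldsymbol u^\infty$. Its image under $\boldsymbol D^\star$ equals $W\boldsymbol y^\infty$ for $i\le T$ and is $O((i+1)^{-p})$ everywhere. Now apply (6).

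(ii) Let $l$ be the least index with $n_l\ge T$, and let $j\equiv l+1$. The interval $[n_l,n_{l+1}]$ has length $\asymp T$, and on it $(Wy_i^\infty)_j=\theta^lH_l(i)$. Let $\boldsymbol\zeta\ge0$ have norm one, be supported on this interval in channel $j$, and be proportional there to

$$
\sin^4\frac{\pi(i-n_l)}{n_{l+1}-n_l}.
$$

Then $\langle\boldsymbol\zeta,W\boldsymbol y^\infty\rangle\gtrsim T^{1/2-p}$ and $\|\boldsymbol D\boldsymbol\zeta\|\lesssim T^{-2}$. Also, $\boldsymbol D\boldsymbol\zeta$ vanishes for $i<T$. Inequality (10) follows from

$$
\langle\boldsymbol\zeta,W\boldsymbol y^\infty\rangle=\langle\boldsymbol\zeta,W(\boldsymbol y^\infty-\boldsymbol y(\boldsymbol\lambda))\rangle+\langle\boldsymbol D\boldsymbol\zeta,\boldsymbol\lambda\rangle .
$$

Part (i) gives $\inf_{\boldsymbol\lambda\ge0}F=0$, so $\boldsymbol y^\infty$ is optimal. It is unique by strict convexity. If $p>5/2$, then $\boldsymbol\lambda^\infty\in l^2$ and $F(\boldsymbol\lambda^\infty)=0$. Conversely, (6) and (10) show that any dual optimizer satisfies $\|\boldsymbol\lambda_{\ge T}\|\gtrsim T^{5/2-p}$. This is impossible in $l^2$ when $p\le5/2$. ∎

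## IV. Convergence results

We can now state the main result. Its proof uses three lemmas on Algorithm 1, given in Appendices B and C.

**Theorem 1 (Main Theorem).** For $p>1$, the instance $\mathcal P_p$ of (1) is controllable, has $Q\succ0$ and $R\succ0$, and has the following properties.

(i) Every state in a neighborhood of $x_{\rm init}$ can be steered to the origin in finite time by nonnegative inputs. Nevertheless, the optimal state satisfies

$$|x_i^\infty|\asymp(i+1)^{-p}.$$

(ii) Fix a stabilizing gain $K$. Every trajectory from $x_{\rm init}$ with $u_i=Kx_i$ for all $i\ge T\ge1$ satisfies

$$\|\boldsymbol x-\boldsymbol x^\infty\|\gtrsim T^{1/2-p}.$$

If it is feasible, its excess cost is $\gtrsim T^{1-2p}$. These constants may depend on $K$. Likewise, $F(\boldsymbol\lambda)\gtrsim T^{1-2p}$ for every $\boldsymbol\lambda\ge0$ of horizon $T$.

(iii) If $p<5/2$, there is no dual optimizer in $l^2$, and for $k\ge1$ Algorithm 1 satisfies

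$$\|\boldsymbol x^k-\boldsymbol x^\infty\|\asymp k^{-(2p-1)/4},\qquad F(\boldsymbol\lambda^k)\asymp k^{-(2p-1)/2}.$$

(iv) If $p>5/2$, there is a dual optimizer in $l^2$, and these two errors are $O(1/k)$ and $O(1/k^2)$. For every $a>2$ and $\varepsilon>0$ there is a $\delta>0$ such that, for $5/2<p<5/2+\delta$ and every admissible $L$,

$$\limsup_{k\to\infty}k^{1+\varepsilon}\|\boldsymbol x^k-\boldsymbol x^\infty\|=\limsup_{k\to\infty}k^{2+2\varepsilon}F(\boldsymbol\lambda^k)=\infty .$$

(v) The horizon of $\boldsymbol\lambda^k$ tends to infinity.

*Proof.* (i) The decay follows from Lemmas 3 and 4. By (7), all states near $x_{\rm init}$ have $y_{-2,j}>y_{-1,j}>0$ in every integrator channel. Continue such a state by

$$
y_{i,j}=\big(y_{-1,j}-(i+1)(y_{-2,j}-y_{-1,j})\big)_+,\qquad y_{i,j'}=0\qquad(i\ge0).
$$

The sequences $(y_{i,j})_{i\ge-2}$ are convex, so the input is nonnegative. They are also eventually zero.

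(ii) We may assume $\|\boldsymbol x-\boldsymbol x^\infty\|\le1$. Then $|x_T|\lesssim1$, so $\|\boldsymbol x_{\ge2T}\|$ is exponentially small in $T$. On the other hand, $\|\boldsymbol x^\infty_{\ge2T}\|\asymp T^{1/2-p}$. This proves the first bound for $T\ge T_0$, for some $T_0$. For $T<T_0$, the trajectory also follows $K$ from time $T_0$ on, so the bound holds with a smaller constant.

The sequence $\boldsymbol y^\infty$ is the point of least $W$-norm in a convex set. A feasible $\boldsymbol y$ therefore has excess cost at least $\frac12\|\boldsymbol y-\boldsymbol y^\infty\|_W^2$. The dual bound follows from (6) and (10).

(iii) Nonexistence is part of Lemma 4. Put $T=\sqrt k$. Lemmas 3 and 4 give $\|\boldsymbol z^T\|^2\lesssim T^{5-2p}$ and $k^2F(\boldsymbol z^T)\lesssim T^{5-2p}$. By Lemma 5,

$$
F(\boldsymbol\lambda^k)\lesssim T^{1-2p},\qquad\|\boldsymbol\lambda^k\|\lesssim T^{5/2-p}.
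$$

Apply (10) at time $MT$, where $M\ge1$. With $c,C>0$ independent of $M$ and $k$,

$$
\|\boldsymbol y(\boldsymbol\lambda^k)-\boldsymbol y^\infty\|\ge\big(cM^{1/2-p}-CM^{-2}\big)\,T^{1/2-p}.
$$

Since $p<5/2$, the bracket is positive for a sufficiently large fixed $M$. Both two-sided estimates now follow from (6).

(iv) The upper bounds follow from (6) and Lemma 5 with $\boldsymbol z=\boldsymbol\lambda^\infty$.

For the lower bounds we may take $\varepsilon\le1$. Let $\delta=\delta(a,\varepsilon/5)$ be given by Lemma 6. It depends neither on the instance nor on $L$. Suppose that $\|\boldsymbol x^k-\boldsymbol x^\infty\|=O(k^{-1-\varepsilon})$. Lemmas 6 and 7 then give

$$
\|\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}\|=O(k^{-1-\delta}).
$$

So $\boldsymbol\lambda^k$ converges in norm to some $\bar{\boldsymbol\lambda}$, with $\boldsymbol y(\bar{\boldsymbol\lambda})=\boldsymbol y^\infty$ and $\|\boldsymbol\lambda^k-\bar{\boldsymbol\lambda}\|=O(k^{-\delta})$. Since $\boldsymbol\lambda^k_{\ge2k}=0$, inequality (10) yields

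$$
k^{5/2-p}\lesssim\|\bar{\boldsymbol\lambda}_{\ge2k}\|\le\|\boldsymbol\lambda^k-\bar{\boldsymbol\lambda}\|\lesssim k^{-\delta}.
$$

This contradicts $p<5/2+\delta$. The statement about $F$ follows from (6).

(v) Lemma 5 gives $\limsup_kF(\boldsymbol\lambda^k)\lesssim F(\boldsymbol z^T)$ for every $T$. Hence $F(\boldsymbol\lambda^k)\to0$, and (ii) applies. ∎

Parts (iii) and (v) show that Theorem 1 of [3] needs more than its stated assumption. Part (iv) shows that assuming a square-summable multiplier restores the two rates for these instances, but allows no better exponents.

**Remark 2 (Input errors).** The same rates can be made to hold for the inputs. Append $d$ static channels $\tilde y_{i,j}=\tilde u_{i,j}$, add $\sum_j(\tilde y_{i,j}-y_{i,j})^2$ to $y_i^\top Wy_i$, and impose $\tilde u_{i,j}\ge-c$. While the new multipliers are zero, each Lagrangian minimizer has $\tilde u_{i,j}=y_{i,j}$ and unchanged old components. By (12) in Appendix B, $F(\boldsymbol\lambda^k)\le F(0)$, so all $\boldsymbol y(\hat{\boldsymbol\lambda}^k)$ are bounded independently of $a$ and $L$. For large $c$ the new multipliers therefore stay zero, and $\|\boldsymbol u^k-\boldsymbol u^\infty\|\asymp\|\boldsymbol x^k-\boldsymbol x^\infty\|$.

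No choice of positive definite weights extends part (i) to $p\le1$ for these plants.

**Theorem 2.** Consider (1) for the plant (2), with any $d$, $Q\succ0$ and $R\succ0$. If the optimal cost $V$ is finite in a neighborhood of $x_{\rm init}$, then the optimal trajectory satisfies $\sum_i i\,|x_i|^2<\infty$.

*Proof.* Let $(y_i)_{i\ge-3}$ be the optimal outputs. For $\vartheta\in(\frac12,1)$ put $y_i^\vartheta=\vartheta^iy_i$. Each sequence $(y_{i,j})_{i\ge-2}$ is convex and tends to zero, so it is nonnegative and nonincreasing. A product of two nonnegative, nonincreasing, convex sequences is convex. Hence $\boldsymbol y^\vartheta$ is feasible from an initial state within $O(1-\vartheta)$ of $x_{\rm init}$.

The stage cost $c_i$ is a positive definite quadratic form in $(y_{i-3},\dots,y_i)$. The new stage cost is therefore at most $(1+C(1-\vartheta))\vartheta^{2i}c_i$. Since $V$ is convex and finite near $x_{\rm init}$, it is locally Lipschitz there. For $\vartheta$ close to one we obtain

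$$
\sum_ic_i=V(x_{\rm init})\le\sum_i\vartheta^{2i}c_i+C'(1-\vartheta).
$$

Thus $\sum_ic_i(1-\vartheta^{2i})/(1-\vartheta)\le C'$. Letting $\vartheta\uparrow1$ gives $\sum_i2i\,c_i\le C'$. ∎

## V. Computational aspects

### A. Stepsizes, preconditioning and warm-starting

Following the terminology of [16], call a dual method *zero-respecting* if its query points and outputs vanish at every stage where the starting point and all earlier gradients vanish. This class allows arbitrary stepsizes, momentum, restarts, clipping and stagewise preconditioners. All of them may be chosen adaptively, even with knowledge of the solution.

**Corollary 1.** Start a zero-respecting method on $\mathcal P_p$ from a fixed multiplier of finite horizon $T_0$. After $k\ge1$ gradient evaluations, the state sequence associated with its output has error $\gtrsim k^{1/2-p}$.

*Proof.* By (5), the output has horizon at most $T_0+2k$. Apply (10). ∎

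No such method converges linearly, or faster than every power of $k$, on these instances. The final equality-constrained solve proposed in [3] does not change this, since it returns $\boldsymbol y(\boldsymbol\lambda)$ for another multiplier with no larger horizon.

### B. Interior setpoints

Replace the constraint in $\mathcal P_p$ by $u_i\ge-\eta\mathbf 1$, with $0<\eta\le1$. The origin is now interior to the input set. Up to a constant, the dual objective is $F_\eta(\boldsymbol\lambda)=F(\boldsymbol\lambda)+\eta\|\boldsymbol\lambda\|_1$, and Algorithm 1 uses $\nabla h+\eta\mathbf 1$. The lower bounds persist in a form that is uniform in the margin $\eta$.

**Corollary 2.** Let $a$, $\varepsilon$ and $p$ be as in the lower bound of Theorem 1(iv), with $p<3$, and fix $L$. Then:

(i) the dual optimizers $\boldsymbol\lambda_\eta$ are bounded in $l^2$, uniformly in $\eta$;

(ii) their horizons are finite but at least $c\,\eta^{-1/(p+2)}$, with $c>0$ independent of $\eta$;

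(iii) no constant $C$ satisfies $\|\boldsymbol x_\eta^k-\boldsymbol x_\eta^\infty\|\le Ck^{-1-\varepsilon}$ for all $k$ and $\eta$.

*Proof.* The function $F_\eta$ is convex, lower semicontinuous and coercive on the nonnegative cone, so it has a minimizer $\boldsymbol\lambda_\eta$. Coordinatewise optimality gives $\nabla h(\boldsymbol\lambda_\eta)+\eta\mathbf 1\ge0$ with complementary slackness. Since $\nabla h(\boldsymbol\lambda_\eta)\in l^2$, the horizon is finite, and $\boldsymbol y(\boldsymbol\lambda_\eta)$ is primal optimal.

Put $T=\eta^{-1/(p+2)}$. Since $\|\boldsymbol z^T\|_1\lesssim T^{3-p}$, we have $F_\eta(\boldsymbol z^T)\lesssim T^{1-2p}$. Therefore

$$
F(\boldsymbol\lambda_\eta)\lesssim T^{1-2p},\qquad\|\boldsymbol\lambda_\eta\|_1\lesssim T^{3-p}.
$$

Theorem 1(ii) now gives (ii).

For $\boldsymbol e=\boldsymbol\lambda_\eta-\boldsymbol z^T$, equation (6) gives $\|\boldsymbol D^\star\boldsymbol e\|\lesssim T^{1/2-p}$. This bounds the static channels. For an integrator channel, let $U$ be the left shift, $n=\lceil T\rceil$ and $\bar U=\frac1n\sum_{s=0}^{n-1}U^s$. The decomposition $\boldsymbol e=(I-\bar U)^2\boldsymbol e+(2I-\bar U)\bar U\boldsymbol e$ yields the Nash-type inequality

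$$
\|\boldsymbol e\|\le n^2\|\Delta^2\boldsymbol e\|+3n^{-1/2}\|\boldsymbol e\|_1\lesssim T^{5/2-p}.
$$

Together with $\|\boldsymbol z^T\|\le\|\boldsymbol\lambda^\infty\|$, this proves (i).

Finally, let $\eta\to0$. Then $\boldsymbol x_\eta^\infty\to\boldsymbol x^\infty$ by (6). For fixed $k$ we also have $\boldsymbol x_\eta^k\to\boldsymbol x^k$, because the first $k$ iterations are continuous operations on finitely many coordinates. A bound as in (iii) would pass to the limit and contradict Theorem 1(iv). ∎

## VI. Example

Small values of $q$ can already be sufficient. The rounded figures below are only an illustration and are not used in any proof.

Take $p=3$, $q=2$ and $d=5$. The two root conditions give

$$
\varphi(\xi)=(1-\xi/2)(1-\xi/4)(1+\tau\xi),
$$

and the linear equation $s_1=s_{-1}$ has the rational solution $\tau\approx1.066$. Then

$$
(\varphi_0,\dots,\varphi_3)\approx(1,\ 0.316,\ -0.675,\ 0.133),
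$$

$$
(s_0,\dots,s_4)\approx(1.041,\ 0.194,\ -0.646,\ 0.161,\ 0.194).
$$

Choose $\psi_2=s_3-s_2\approx0.807$ and all other $\psi_n=0$. The circulant matrix $S$ has first row approximately $(1.041,\,0.194,\,0.161,\,0.161,\,0.194)$, so it is symmetric and strictly diagonally dominant.

In the optimal solution, the five integrators receive impulses in turn at the times $1,33,97,225,\dots$, with sizes $\frac12 16^{-l}$. Each waiting time is twice the previous one, while the state shrinks only by a factor of about eight.

## VII. Conclusion

With nonnegative inputs, a controllable CLQR problem with positive definite weights can have an optimal trajectory that decays like $i^{-p}$ for any $p>1$. This forces polynomial lower bounds on finite-horizon approximations and on zero-respecting dual methods. For AFBS, the exponents of [3] cannot be raised on single instances with a square-summable multiplier. Without one, every state error exponent in $(1/4,1)$ occurs exactly.

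Several questions remain open. Our weights and initial states are specially chosen, and we do not show that power-law decay is generic. Theorem 2 covers only the plants (2). When a square-summable multiplier exists, our lower bound near $1/k$ concerns AFBS and holds along a subsequence, while for general zero-respecting methods we only approach $1/k^2$.

## Appendix A. Choice of the coefficients

*Proof of Lemma 1.* All limits are taken as $q\to\infty$. We have $\gamma_n=\theta^n(1+o(1))$ for $0\le n<d$. Put $\rho=q^{2-p}$, so that $\theta/\rho=q^{-2}\to0$ and $\rho\theta=q^{2-2p}\to0$. Write

$$
\varphi_1=\rho\beta_1,\qquad\varphi_2=-\rho^2\beta_2,\qquad\varphi_m=\rho^mq^{2-m}\beta_3 .
$$

The conditions $\varphi(1/\rho)=0$, $\varphi(q/\rho)=0$ and $s_1=s_{-1}$ become

$$
\begin{aligned}
1+\beta_1-\beta_2+q^{2-m}\beta_3&=0,\\
q^{-2}+q^{-1}\beta_1-\beta_2+\beta_3&=0,\\
\frac{\gamma_{d-1}-\gamma_1}{\rho}+(\gamma_0-\gamma_2)\beta_1-\rho(\gamma_1-\gamma_3)\beta_2+\rho^{m-1}q^{2-m}(\gamma_{m-1}-\gamma_{m+1})\beta_3&=0 .
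\end{aligned}
$$

The coefficients converge to those of the nonsingular system

$$
1+\beta_1-\beta_2=0,\qquad\beta_3-\beta_2=0,\qquad\beta_1=0 .
$$

For large $q$ there is thus a unique solution, and it tends to $(0,1,1)$. This proves (i).

Next consider

$$
s_n=\gamma_{-n}+\varphi_1\gamma_{1-n}+\varphi_2\gamma_{2-n}+\varphi_m\gamma_{m-n}.
$$

The four terms behave as follows:

- The first tends to $1$ for $n\equiv0$ and to $0$ otherwise.
- The second is $O(\rho\theta)$ unless $n\equiv1$.
- The third is negative, and is $O(\rho^2\theta^2)$ unless $n\equiv1$ or $n\equiv2$.
- The fourth tends to zero, since $\varphi_m=q^{2-m(p-1)}\beta_3$.

Hence $s_0\to1$, $\limsup s_2\le0$, and $s_n\to0$ for $n\not\equiv0,1,2$. Since $d\ge5$, also $s_1=s_{-1}\to0$. For $n\not\equiv0,\pm1$ set

$$
\psi_n=\max\{s_n,s_{-n},0\}-s_n\ge0 .
$$

Then $S$ is symmetric and tends to the identity, which proves (ii). ∎

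## Appendix B. Energy estimates for AFBS

We use the standard inequality for a projected gradient step on a convex function with $L$-Lipschitz gradient in a Hilbert space ([4, Lemma 2.3], [5, Lemma 1]). For every $\boldsymbol\mu\ge0$ in $l^2$,

$$
F(\boldsymbol\lambda^{k+1})+\tfrac L2\|\boldsymbol\lambda^{k+1}-\boldsymbol\mu\|^2\le F(\boldsymbol\mu)+\tfrac L2\|\hat{\boldsymbol\lambda}^k-\boldsymbol\mu\|^2 .\tag{11}
$$

The two energies below are the usual ones for this method [5]. For $k\ge1$ and $\boldsymbol z\ge0$ in $l^2$, put

$$
t_k=\frac{k+a-1}{a},\qquad F_k=F(\boldsymbol\lambda^k),\qquad J_k=\tfrac L2\|\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}\|^2,\qquad\boldsymbol\nu^k=\boldsymbol\lambda^{k-1}+t_k(\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}),
$$

$$
E_k=t_k^2(F_k+J_k),\qquad\Phi_k(\boldsymbol z)=t_k^2F_k+\tfrac L2\|\boldsymbol\nu^k-\boldsymbol z\|^2 .
$$

Note that $1\le t_k\le k$ and $t_{k+1}^2\le t_k^2+\frac2at_{k+1}$. Taking $\boldsymbol\mu=\boldsymbol\lambda^k$ in (11) gives

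$$
F_1+J_1\le F(0),\qquad F_{k+1}+J_{k+1}\le F_k+\Big(\frac{t_k-1}{t_{k+1}}\Big)^2J_k ,\tag{12}
$$

and therefore

$$
E_{k+1}\le E_k+\tfrac2at_{k+1}F_k-t_kJ_k .\tag{13}
$$

Taking $\boldsymbol\mu=(1-t_{k+1}^{-1})\boldsymbol\lambda^k+t_{k+1}^{-1}\boldsymbol z$ and using convexity gives

$$
\Phi_{k+1}(\boldsymbol z)+\big(1-\tfrac2a\big)t_{k+1}F_k\le\Phi_k(\boldsymbol z)+t_{k+1}F(\boldsymbol z).\tag{14}
$$

**Lemma 5.** For all $k\ge1$ and $\boldsymbol z\ge0$ in $l^2$, with a constant depending only on $a$ and $L$,

$$k^2F_k+\|\boldsymbol\lambda^k\|^2\lesssim\|\boldsymbol z\|^2+k^2F(\boldsymbol z).$$

*Proof.* Inequality (11) with $k=0$ gives $\Phi_1(\boldsymbol z)\le F(\boldsymbol z)+\frac L2\|\boldsymbol z\|^2$. Summing (14), we get $\Phi_j(\boldsymbol z)\le\frac L2\|\boldsymbol z\|^2+k^2F(\boldsymbol z)$ for all $j\le k$. This bounds $k^2F_k$ and each $\|\boldsymbol\nu^j\|^2$. Finally, $\boldsymbol\lambda^k$ is a convex combination of $\boldsymbol\nu^1,\dots,\boldsymbol\nu^k$. ∎

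**Lemma 6.** For $a>2$ and $\omega>0$ there is a $\delta(a,\omega)>0$, depending on nothing else, with the following property. If there are $\boldsymbol\mu^k\ge0$ in $l^2$ such that

$$
k^2F(\boldsymbol\mu^k)+\|\boldsymbol\mu^k-\boldsymbol\lambda^k\|^2=O(k^{-\omega}),\tag{15}
$$

then $\|\boldsymbol\lambda^k-\boldsymbol\lambda^{k-1}\|=O(k^{-1-\delta})$.

*Proof.* Let $\kappa=(a+2)/(a-2)$ and $\kappa'=1+2\kappa$. Fix an integer $N$ with $\ln N\ge2\kappa'^2$. Adding $\kappa$ times (14) to (13) gives

$$
E_{k+1}+\kappa\Phi_{k+1}(\boldsymbol z)+\frac{E_k}{t_k}\le E_k+\kappa\Phi_k(\boldsymbol z)+\kappa t_{k+1}F(\boldsymbol z).
$$

Also, $\Phi_j(\boldsymbol z)\le2E_j+L\|\boldsymbol\lambda^j-\boldsymbol z\|^2$. Sum from $j$ to $n-1$ with $\boldsymbol z=\boldsymbol\mu^j$. By (15),

$$
E_n+\sum_{i=j}^{n-1}\frac{E_i}{t_i}\le\kappa'E_j+Cj^{-\omega}\qquad(j\le n\le Nj).\tag{16}
$$

In particular, $E_{Nk}\le\kappa'E_i+Ck^{-\omega}$ for $k\le i<Nk$. Average these inequalities with weights $1/t_i$, whose sum is at least $\ln N$. Then bound $\sum_iE_i/t_i$ by (16) with $j=k$ and $n=Nk$. This yields

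$$
E_{Nk}\le\frac{\kappa'^2}{\ln N}E_k+C'k^{-\omega}\le\tfrac12E_k+C'k^{-\omega}.
$$

Set $\delta=\frac13\min\{\omega,\log_N2\}$. Iterating gives $E_k=O(k^{-2\delta})$ along the powers of $N$, and (16) extends this to all $k$. The claim follows from $t_k^2J_k\le E_k$. ∎

## Appendix C. Comparison points

A small state error controls only the first term of (6). We remove the second term by a small change of the multiplier. This is possible because the integrator inputs are nonzero at so few times.

**Lemma 7.** Let $p>5/2$ and $0<\varepsilon\le1$. If $\|\boldsymbol x^k-\boldsymbol x^\infty\|=O(k^{-1-\varepsilon})$, then (15) holds with $\omega=\varepsilon/5$.

*Proof.* Let $k\ge2$ and $\boldsymbol e=\boldsymbol\lambda^k-\boldsymbol\lambda^\infty$. Lemma 5 gives $\|\boldsymbol e\|=O(1)$, and the hypothesis gives $\|\boldsymbol D^\star\boldsymbol e\|=O(k^{-1-\varepsilon})$. In the static channels set $\boldsymbol\mu^k=\boldsymbol\lambda^\infty$. By (4), this changes $\boldsymbol\lambda^k$ by $O(k^{-1-\varepsilon})$.

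Now restrict all sequences to one integrator channel. The left shift $U$ satisfies

$$
U^n-I=n\Delta+\sum_{s=0}^{n-2}(n-1-s)U^s\Delta^2 .
$$

This gives the Landau-type inequality $\|\Delta\boldsymbol e\|\le\frac2n\|\boldsymbol e\|+\frac n2\|\Delta^2\boldsymbol e\|$. Taking $n=\lceil k^{(1+\varepsilon)/2}\rceil$, we obtain

$$
\|\Delta\boldsymbol e\|\lesssim k^{-(1+\varepsilon)/2},\qquad\sup_ie_i^2\le2\|\boldsymbol e\|\,\|\Delta\boldsymbol e\|\lesssim k^{-(1+\varepsilon)/2}.\tag{17}
$$

The set $\mathcal I=\{i<2k:u_i^\infty>0\}$ has $O(\log k)$ elements. Fix a smooth $g:\mathbb R\to[0,1]$ with $g(0)=0$ and $g=1$ outside $(-1,1)$. Define

$$
\ell=k^{1/2+\varepsilon/4},\qquad\chi_i=\prod_{s\in\mathcal I}g\Big(\frac{i-s}{\ell}\Big),\qquad\mu_i^k=(1-\chi_i)\lambda_i^\infty+\chi_i\lambda_i^k\ge0 .
$$

Whenever $u_i^\infty>0$, we have $\lambda_i^\infty=0$ and hence $\mu_i^k=\chi_i\lambda^k_i$. This vanishes, since $\chi_i=0$ if $i<2k$ and $\lambda_i^k=0$ if $i\ge2k$. So $\boldsymbol\mu^k$ is complementary to $\boldsymbol u^\infty$.

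Only $O(\ell\log k)$ indices have $\chi_i\ne1$. By (17),

$$
\|\boldsymbol\mu^k-\boldsymbol\lambda^k\|^2\lesssim k^{-\varepsilon/4}\log k .
$$

Next, $\boldsymbol\mu^k-\boldsymbol\lambda^\infty$ is the pointwise product $\boldsymbol\chi\boldsymbol e$, and

$$
\Delta^2(\boldsymbol\chi\boldsymbol e)_i=\chi_{i+2}(\Delta^2\boldsymbol e)_i+2(\Delta\boldsymbol\chi)_{i+1}(\Delta\boldsymbol e)_i+(\Delta^2\boldsymbol\chi)_i\,e_i .
$$

The first and second differences of $\boldsymbol\chi$ are uniformly $O(\ell^{-1}\log k)$ and $O(\ell^{-2}\log^2k)$. With (17), this gives

$$
\|\Delta^2(\boldsymbol\chi\boldsymbol e)\|\lesssim k^{-1-\varepsilon/2}\log^2k .
$$

Summing over the channels, and using (6) and complementarity, we find $k^2F(\boldsymbol\mu^k)\lesssim k^{-\varepsilon}\log^4k$. Both terms in (15) are therefore $O(k^{-\varepsilon/5})$. ∎
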